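# Order-Optimal Smoothness of the Average Reward under General Policy Parametrization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how smooth the average reward of a Markov Decision Process (MDP) is in the policy parameter, assuming two bounded derivatives of the log-policy. Let $h$ bound the span of the bias function. If this bound holds for every stationary policy of a finite MDP, the optimal smoothness constant is $\Theta(h)$, however slowly the MDP mixes. If it holds only within the parametrized class, the optimal constant with an additive slack $\Delta$ is $\Theta(h\log(e+\min\{t_{\rm mix}/h,1/\Delta\}))$. Thus the approximate smoothness proved by Ganesh, Mondal and Aggarwal needs no mixing assumption, and in that generality it cannot be made exact. For ergodic MDPs we obtain exact smoothness with the optimal constant $\Theta(t_{\rm mix})$, in place of $\tilde O(\sqrt{|\mathcal A|}\,t_{\rm mix}^2t_{\rm hit})$. The bound extends to unichain MDPs.

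## 1 INTRODUCTION

Policy gradient analyses usually start from a quadratic lower bound on the objective. For the average reward $J$ with general parametrization, this $L$-smoothness is commonly assumed (Bai et al., 2024; Patel et al., 2024). Ganesh, Mondal and Aggarwal (2025), henceforth GMA, gave a substitute for ergodic MDPs. Their inequality has an additive slack proportional to $T^{-4}$, and a constant that grows with $\log T$, the mixing time and the hitting time. Ganesh and Aggarwal (2025) observe that this argument depends on exponential mixing, and they assume smoothness again for unichain MDPs.

In tabular learning, the bias span has largely replaced the mixing time as the measure of difficulty (Bartlett and Tewari, 2009; Zurek and Chen, 2024). The span is $O(t_{\rm mix})$ and can be arbitrarily smaller. It is not clear that it should control curvature, because the Hessian of $J$ involves the derivative of the stationary distribution. We therefore ask:

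> *Does smoothness of the average reward require mixing? Are the slack and the logarithm in approximate smoothness real?*

The answer depends on which policies have small span. If all of them do, $J$ is exactly smooth and mixing is irrelevant. If only those in the class do, $J$ is approximately smooth, and removing the slack costs exactly a logarithm of the mixing time.

### 1.1 Related Works

| Result | Hypothesis | Constant $L$ | Slack |
|---|---|---|---|
| GMA, Theorem 3 | ergodic | $O(\sqrt{\lvert\mathcal A\rvert}\,t_{\rm mix}^2t_{\rm hit}\log^3T)$ | $\propto T^{-4}$ |
| Perturbation formulas, bounded termwise | span on the class, mixing | $O(h\,t_{\rm mix})$ | 0 |
| **Theorem 1** | span on the class | $\Theta(h\log(e+1/\Delta))$ | $\Delta$ |
| **Theorem 2** | span on the class, mixing | $\Theta(h\log(e+t_{\rm mix}/h))$ | 0 |
| **Theorem 3** | span on all policies | $\Theta(h)$ | 0 |

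*Table 1: Smoothness constants, with the score bounds held fixed. Theorem 4 gives the lower bounds.*

**Discounted MDPs.** Papini et al. (2022) and Yuan et al. (2022) obtain smoothness constants of order $(1-\gamma)^{-2}$. We borrow their use of the orthogonality of scores at different times. After normalizing the return, these bounds suggest a constant nearly linear in $t_{\rm mix}$, but they diverge as $\gamma\to1$ at fixed span.

**Average Reward MDPs.** Kumar et al. (2024) prove smoothness for the direct tabular parametrization of ergodic MDPs, with a constant cubic in a mixing parameter. That parametrization has unbounded scores and is outside our setting. Lee and Ryu (2026) prove a policy gradient theorem for multichain MDPs.

**Perturbation and Approximation Theory.** Differentiability of stationary expectations is classical (Schweitzer, 1968; Rhee and Glynn, 2017). Lin et al. (2026) study a square-root dependence on the mixing time for Gibbs samplers. Smoothness with slack is close to the inexact oracle of Devolder et al. (2014). Our summation over dyadic scales follows the inverse theorems of approximation theory (Zygmund, 1945).

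### 1.2 Technical Novelty and Contributions

- **Derivative bounds without contraction.** The $n$-step values of two states differ by $O(h)$. We show that the first two derivatives of this difference are $O(h\sqrt n)$ and $O(hn)$. Doubling the horizon doubles the inherited errors, so a direct induction fails. We induct on the oscillation of the Hessian, whose natural scale $n^{3/2}$ absorbs the doubling.
- **Perturbations outside the class.** When all policies have small span, state-dependent perturbations force the chain to move quickly among the states that contribute to the gradient. This removes the logarithm.
- **Curvature that accumulates while span does not.** We superpose rewards at geometrically spaced time scales. Every scale adds curvature at one common parameter. A stopping rule makes their contributions to the span summable at every parameter.

We also find the optimal first and third derivative bounds, $\Theta(\sqrt h)$ and $\Theta(h\sqrt{t_{\rm mix}})$ for $t_{\rm mix}\ge h$. The latter quantity is assumed bounded in GMA's Theorem 1.

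## 2 SETUP

The state space $\mathcal S$ is finite or countable, the action space $\mathcal A$ is finite, and rewards lie in $[0,1]$. The policies $\pi_\theta$ are strictly positive and twice continuously differentiable on $\Theta$, which is $\mathbb R^{\mathrm d}$ or an open ball. We write $P^\pi,r^\pi$ for the induced kernel and reward, $P_\theta=P^{\pi_\theta}$, and $\mathrm{sp}(f)=\sup f-\inf f$.

Derivatives are measured in operator norm. For a symmetric tensor, this norm is attained with all arguments equal. The letters $C,c$ denote positive absolute constants that may change between lines.

**Definition 1.** A policy $\pi$ *has span at most $h$* if there are a number $J^\pi$ and a function $V$ with
$$J^\pi+V=r^\pi+P^\pi V,\qquad \mathrm{sp}(V)\le h. \tag{1}$$
Then $J^\pi$ is the average reward from every state. We write $J(\theta)=J^{\pi_\theta}$.

**Definition 2.** $J$ is *$(L,\Delta)$-smooth* if it is differentiable and, for all $\theta,\theta'$,
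$$|J(\theta')-J(\theta)-\nabla J(\theta)^\top(\theta'-\theta)|\le \tfrac L2\|\theta'-\theta\|^2+\Delta .$$

**Definition 3.** For finite $\mathcal S$, let $\tau_\theta$ be the least $n\ge1$ such that some convex combination $Q$ of $I,P_\theta,\dots,P_\theta^n$ satisfies $\|Q(s,\cdot)-Q(s',\cdot)\|_1\le1$ for all $s,s'$.

An MDP is *ergodic* if every policy induces an irreducible aperiodic chain. Its mixing time $t_{\rm mix}$ is the worst-case time to come within $\ell_1$ distance $1/4$ of stationarity, so $\tau_\theta\le t_{\rm mix}$. For unichain MDPs, the Cesàro bound of Ganesh and Aggarwal (2025) gives $\tau_\theta=O(1+C_{\rm hit}+C_{\rm tar})$ in their notation.

## 3 PROPOSED CONSTRUCTIONS

**Auxiliary Function.** Fix a state $o$ and define
$$W_n(s,\theta)=\mathbb E_{s,\theta}\sum_{t<n}r(s_t,a_t),\qquad U_n(s,\theta)=W_n(s,\theta)-W_n(o,\theta),\qquad J_n(\theta)=\frac{W_n(o,\theta)}n .$$
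We use the horizons $n_j=2^j\lceil h\rceil$, $j\ge0$. As in GMA, we compare $J$ with a smoother surrogate. Theirs is a line integral of a mean gradient estimate, and ours is $J_n$.

**Stopped Payment.** Let $x_1,x_2,\dots$ be independent signs with mean $m$, and let $S_t=x_1+\dots+x_t$. Fix $n\ge2$ and a large absolute constant $\lambda$. An *alarm* occurs at time $t\le n$ if
$$|S_t-S_u|>\lambda\,(n(t-u))^{1/4}\quad\text{for some }0\le u<t .$$
Let $\sigma$ be the first alarm time, or $n$ if there is none. Define
$$Y^n_t=\frac1n\sum_{i\le t\wedge\sigma}x_iS_{i-1}=\frac{S_{t\wedge\sigma}^2-t\wedge\sigma}{2n},\qquad 0\le t\le n .$$

**Hard MDP.** Fix an integer $H\ge2$ and a finite nonempty set $\mathcal N\subset\{H,4H,16H,\dots\}$. Put $N=\max\mathcal N$ and $N'=N+H$. For each $n\in\mathcal N$, split $\{1,\dots,N\}$ into consecutive blocks of length $n$, and run $Y^n$ afresh on each block. All scales read the same signs. Let $M_t$ be the sum of all increments up to time $t$, over all blocks and scales.

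The MDP $\mathcal M(H,\mathcal N)$ is as follows.

- The states are sign strings $x_1\cdots x_t$ with $0\le t<N'$, and the actions are $\pm1$.
- With probability $1/N'$, or surely if $t=N'-1$, the string is reset to the empty string $\varnothing$. Otherwise action $a$ appends $a$ with probability $3/4$ and $-a$ with probability $1/4$.
- The reward is $\frac12$ for $t<H$. For $iH\le t<(i+1)H$ with $i\ge1$, it is $\frac12-c_0(M_{iH}-M_{(i-1)H})$, where $c_0$ is a small absolute constant.

The policy class is
$$\pi_\theta(a|s)\propto e^{a\theta/2},\qquad\theta\in\mathbb R. \tag{2}$$
Under $\pi_\theta$, the appended signs are independent with mean $m=\frac12\tanh(\theta/2)$. The first three derivatives of $\log\pi_\theta$ are bounded by 1.

## 4 MAIN RESULTS

Fix $h\ge1$ and $G>0$. The first assumption is the same as GMA's Assumption 2.

**Assumption 1.** $\|\nabla\log\pi_\theta(a|s)\|\le G$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le B$ for all $\theta,s,a$.

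**Assumption 2.** Every $\pi_\theta$, $\theta\in\Theta$, has span at most $h$.

**Assumption 3.** Every stationary policy has span at most $h$.

Set
$$\Lambda=G^2h+B\sqrt h,\qquad \kappa=\sqrt{\Lambda/h}.$$
If $\Theta$ is a ball, we require its radius to be at least $\Lambda^{-1/2}$. The results therefore also apply locally.

**Theorem 1 (Approximate smoothness without mixing).** *Under Assumptions 1 and 2, $J$ is continuously differentiable and $\|\nabla J\|\le C\sqrt\Lambda$. Moreover:*

*(a) $J$ is $(C\Lambda\log(e+1/\Delta),\Delta)$-smooth for every $\Delta>0$.*

*(b) $\|\nabla J(\theta+u)-2\nabla J(\theta)+\nabla J(\theta-u)\|\le C\Lambda\|u\|$ whenever $\theta\pm u\in\Theta$. That is, $\nabla J$ is in the Zygmund class.*

**Theorem 2 (Logarithmic dependence on mixing).** *Let $\mathcal S$ be finite and $\tau_\theta<\infty$. Under Assumptions 1 and 2,*
$$\|\nabla^2J(\theta)\|\le C\Lambda\log(e+\tau_\theta/h).$$
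*If the policy is also $C^3$ with $\|\nabla^3\log\pi_\theta\|\le G^3$ on $\Theta$, then $\|\nabla^3J(\theta)\|\le C\Lambda^{3/2}\sqrt{1+\tau_\theta/h}$.*

**Theorem 3 (Exact smoothness without mixing).** *Let $\mathcal S$ be finite. Under Assumptions 1 and 3, $\|\nabla^2J(\theta)\|\le C\Lambda$ for all $\theta$.*

**Theorem 4 (Lower bounds).** *Let $12\le h\le\tau$. Use the class (2) with $G=B=1$, so that $h\le\Lambda\le2h$.*

*(a) For each $\Delta\in[0,c]$, there is a finite ergodic MDP with $t_{\rm mix}\le\tau$ that satisfies Assumption 2 and on which $(L,\Delta)$-smoothness forces*
$$L\ge c\,h\log\big(e+\min\{\tau/h,\,1/\Delta\}\big).$$

*(b) There are finite ergodic MDPs with $t_{\rm mix}\le\tau$ that satisfy Assumption 3 and have, respectively, $\sup|J'|\ge c\sqrt h$, $|J''(0)|\ge ch$ and $\sup|J'''|\ge ch\sqrt\tau$.*

*(c) There is a countable MDP in which every $\pi_\theta$ has span at most 2 and $J(0)-J(\theta)\asymp\theta^2\log(1/|\theta|)$ as $\theta\to0$. This $J$ is not $(L,0)$-smooth for any $L$.*

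Parts (a) and (c) also apply to the one-sided inequality used by GMA. By part (b), the second derivative is the last one that the span alone can control.

**Corollary 1.** *Let $\mathcal S$ be finite, $\Theta=\mathbb R^{\mathrm d}$ and $\tau=\sup_\theta\tau_\theta<\infty$. Under Assumption 1, $J$ is $(L,0)$-smooth with $L=C(G^2\tau+B\sqrt\tau)$.*

*Proof.* Each $\pi_\theta$ is unichain, so the equation in (1) is solvable. With $Q=\sum_tw_tP_\theta^t$ from Definition 3, we have $V-QV=\sum_tw_t(W_t-tJ)$. The right side has span at most $\tau$, and $\mathrm{sp}(QV)\le\frac12\mathrm{sp}(V)$. Hence Theorem 2 applies with $h=2\tau$. ∎

This gives an explicit constant for the smoothness assumed in the ergodic and unichain analyses cited above. Its order in $\tau$ is optimal by Theorem 4(b).

**Remark (Step sizes).** Let $\Theta=\mathbb R^{\mathrm d}$ and take $L$ from Theorem 1(a) with $\Delta=1/K$. An exact gradient step of size $1/L$ gains at least $\|\nabla J\|^2/(2L)-1/K$. So $K$ steps give $\min_k\|\nabla J(\theta_k)\|^2\le C\Lambda\log(e+K)/K$ with no mixing assumption. Conversely, in Theorem 4(a) with $\Delta=0$, the local maximizer $\theta=0$ repels gradient ascent for every step size above $C/(h\log(e+\tau/h))$.

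### 4.1 Properties of the Constructions

**Lemma 1.** *Under Assumptions 1 and 2, $J$ is $C^1$, and the following hold for $n=n_j$ and all $s,\theta,\theta'$.*

*(a) $\|\nabla^kU_n(s,\theta)\|\le Ch(\kappa^2n)^{k/2}$ for $k=0,1,2$.*

*(b) $\|\nabla^2J_n(\theta)-\nabla^2J_n(\theta')\|\le C\Lambda(1+\kappa\sqrt n\,\|\theta-\theta'\|)$.*

*(c) $|J-J_n|\le h/n$, $\ \|\nabla J-\nabla J_n\|\le C\kappa h/\sqrt n$, and $\|\nabla^2J_n\|\le C\Lambda(j+1)$.*

**Lemma 2.** *Let $\zeta(z)=\min\{z,z^{-1/3}\}$. For $0\le u\le t\le n$ and every sign sequence:*

*(a) $|Y^n_t-Y^n_u|\le C((t-u)/n)^{1/4}$.*

*(b) $|\mathbb E_m[Y^n_t-Y^n_u\mid x_1,\dots,x_u]|\le C\zeta(|m|\sqrt n)$.*

*(c) For $1\le i\le n$, the polynomial $e_i(m)=\mathbb E_m[Y^n_i-Y^n_{i-1}]$ is even, with $e_i(0)=0$ and $e_i''(0)\ge(i-1)/n$.*

**Lemma 3.** *The MDP $\mathcal M(H,\mathcal N)$ has rewards in $[0,1]$ and is ergodic with $t_{\rm mix}\le6N$. Every $\pi_\theta$ has span at most $H$. The function $J$ is even, with $J(0)=\frac12$ and $J''(0)\le-c_1H|\mathcal N|$ for an absolute $c_1>0$. If $|\mathcal N|=1$, every stationary policy has span at most $H$, and $|J-\frac12|\le CH/N$.*

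## 5 CONCLUSION

The bias span controls the curvature of the average reward. Mixing enters only through a logarithm, and only when some policies outside the class have large span. These results concern the objective itself, and we claim no new regret bound. Our hard instances have exponentially many states, and we do not know the smallest state space on which the logarithm appears.

## A Proof Outline

Appendices B–D prove the upper bounds, and Appendices E–F prove the lower bounds. Appendix G contains two elementary tools, Lemmas 4 and 5.

In Appendices B, C and G we use $\kappa\theta$ as the parameter. This divides $k$-th derivatives by $\kappa^k$. Since $G\le\kappa$ and $G^2+B\le\kappa^2\sqrt h$, it reduces us to the case
$$\kappa=1,\quad\Lambda=h,\quad \|\nabla\pi_\theta\|\le\pi_\theta,\quad\|\nabla^2\pi_\theta\|\le\sqrt h\,\pi_\theta,\quad \mathrm{radius}(\Theta)\ge h^{-1/2}. \tag{3}$$
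Under the additional hypothesis of Theorem 2, we also have $\|\nabla^3\pi_\theta\|\le5h\,\pi_\theta$.

## B Proof of Lemma 1

Iterating (1) gives $W_n=nJ+V-P_\theta^nV$. Thus $|W_n-nJ|\le h$ and $|U_n|\le2h$.

Let primes denote derivatives along a fixed unit vector, and put $R=P_\theta^n$. We have $W_{2n}=W_n+RW_n$, and derivatives of $R$ annihilate constants. Therefore
$$W_{2n}''=W_n''+RW_n''+2R'U_n'+R''U_n. \tag{4}$$

We prove by induction that, for $n=n_j$, all $s$, and $\delta=\|\theta-\theta'\|$,
$$\|\nabla^2W_n(s,\theta)-\nabla^2W_n(s,\theta')\|\le hn\,(\alpha_j\sqrt n\,\delta+\beta_j), \tag{5}$$
with $\alpha_j,\beta_j\le C$. Lemma 4 gives $\|\nabla^2W_{n_0}\|\le3n_0^2\le6hn_0$, so we start with $\alpha_0=0$ and $\beta_0=12$.

Assume (5) at $j$, and define
$$a_j=\frac{\sup_{s,\theta}\|\nabla U_n\|}{h\sqrt n},\qquad b_j=\frac{\sup_{s,\theta}\|\nabla^2U_n\|}{hn}.$$
Apply Lemma 5 to $U_n(s,\cdot)$ with $t=\varepsilon/\sqrt n$ and $\varepsilon=1/96$. This gives
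$$b_j\le8\varepsilon^{-2}+4\varepsilon\alpha_j+2\beta_j,\qquad a_j\le2\varepsilon^{-1}+b_j. \tag{6}$$

Now compare (4) at $\theta$ and $\theta'$, changing one factor at a time and applying Lemma 4. A difference of stochastic kernels annihilates constants, so $W_n''$ may be replaced by $U_n''$ when $R$ is the factor being changed. Let $\omega$ be the right side of (5), and let $z=hn^{3/2}\delta$. The four terms of (4) change by at most
$$\omega,\qquad \omega+b_jz,\qquad (2b_j+6a_j)z,\qquad (3a_j+12)z+4h\sqrt{hn},$$
respectively. Hence (5) holds at $j+1$ with
$$\alpha_{j+1}=2^{-3/2}(2\alpha_j+3b_j+9a_j+12),\qquad\beta_{j+1}=\beta_j+2\sqrt{h/n_j}.$$
The second recursion gives $\beta_j\le19$. Substituting (6) into the first gives
$$\alpha_{j+1}\le2^{-3/2}(2+48\varepsilon)\alpha_j+C\le0.9\,\alpha_j+C.$$
Thus $\alpha_j,a_j,b_j\le C$, which proves (a) and (b).

For (c), note that $J_{2n}-J_n=(RU_n)(o)/(2n)$. Part (a), Lemma 4 and the product rule give
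$$\|\nabla^k(J_{2n}-J_n)\|\le Chn^{k/2-1},\qquad k=1,2.$$
For $k=1$ these bounds are geometrically summable. Hence $J=\lim_jJ_{n_j}$ is $C^1$, with the stated gradient error. For $k=2$, sum the first $j$ bounds and add $\|\nabla^2J_{n_0}\|\le6h$. ∎

## C Proof of Theorems 1 and 2

**Theorem 1.** Lemma 4 gives $\|\nabla J_{n_0}\|\le\sqrt{n_0}$. Lemma 1(c) then gives $\|\nabla J\|\le C\sqrt h$.

For (a), take the least $n=n_j\ge3h/\Delta$, and let $\delta=\|\theta'-\theta\|$. By Lemma 1(c) and Taylor's theorem for $J_n$, the remainder in Definition 2 is at most
$$Ch(j+1)\delta^2+\frac{Ch\delta}{\sqrt n}+\frac{2h}n\le C'h(j+1)\delta^2+\frac{3h}n.$$
Since $j+1\le C\log(e+1/\Delta)$, this proves (a).

For (b), let $\delta=\|u\|>0$ and take the least $n=n_j\ge\delta^{-2}$. Replacing $J$ by $J_n$ costs at most $Ch\delta$. The second difference of $\nabla J_n$ equals
$$\int_0^1\big[\nabla^2J_n(\theta+tu)-\nabla^2J_n(\theta+(t-1)u)\big]u\,dt.$$
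If $j=0$, its norm is at most $Ch\delta$ by Lemma 1(c). If $j\ge1$, then $n\le2\delta^{-2}$, and Lemma 1(b) gives the same bound. ∎

**Theorem 2.** Since $\tau_\theta<\infty$ and the policies are positive, all policies in the class are unichain. The stationary distribution $d$ is therefore as differentiable in the parameter as the policy is.

Take the least $n=n_j\ge\tau_\theta$, and freeze the weights that define $Q$ at $\theta$. Differentiating $d=dQ$ along a unit vector gives
$$d^{(k)}(I-Q)=\sum_{i=1}^k\binom ki d^{(k-i)}Q^{(i)}.$$
For $k\ge1$, the vector $d^{(k)}$ has total mass zero. At $\theta$, the kernel $Q$ contracts such vectors by a factor $\frac12$ in $\ell_1$. By Lemma 4, the rows of $Q^{(i)}$ have $\ell_1$ norm at most $Cn^{i/2}$. Inductively, $\|d^{(k)}\|_1\le Cn^{k/2}$ for $k\le2$, and also for $k=3$ under the additional hypothesis.

Stationarity gives $dW_n=nJ$, that is,
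$$J=J_n+\tfrac1n\,dU_n. \tag{7}$$
By Lemma 1(a), the second derivative of the last term is at most $Ch$ in absolute value. Lemma 1(c) now gives
$$\|\nabla^2J(\theta)\|\le Ch(j+1)\le Ch\log(e+\tau_\theta/h).$$

For the third derivative, let $\rho_j=\sup_{s,\theta}\|\nabla^3W_{n_j}\|/(hn_j^{3/2})$. Lemma 4 gives $\rho_0\le C$. Differentiating (4) and using Lemmas 1(a) and 4 gives $\rho_{j+1}\le2^{-1/2}\rho_j+C$. So $\rho_j\le C$, and (7) yields $\|\nabla^3J(\theta)\|\le Ch\sqrt n\le Ch\sqrt{h+\tau_\theta}$. Undoing the rescaling completes the proof. ∎

## D Proof of Theorem 3

All positive policies have the same recurrent classes, and these are closed under every action. Restricting to one of them, we may assume irreducibility.

Fix $\theta$ and a unit direction. Write $\pi,P,d,V$ for the objects at $\theta$, and use primes for directional derivatives. Put $\psi=\pi'/\pi$ and
$$A(s,a)=r(s,a)-J(\theta)+\sum_{s'}P(s'|s,a)V(s')-V(s),\qquad g(s)=\sum_a\pi(a|s)\psi(s,a)A(s,a).$$
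Let $\gamma=d(|g|)$, where $d(f)=\sum_sd(s)f(s)$. Let $\varphi$ solve $\varphi-P\varphi=g-d(g)$.

**Step 1: Reduction to the span of $\varphi$.** Let $(s,a,s')$ be a stationary transition. For any $f$, centering $f$ at the midpoint of its range shows that
$$\mathbb E\big(f(s')-Pf(s)\big)^2=d\big((f-Pf)(f+Pf)\big)\le\mathrm{sp}(f)\,d(|f-Pf|). \tag{8}$$
We have $A=r-r^\pi+\mathbb E[V(s')-PV(s)\mid s,a]$ and $|V-PV|\le1$. Thus (8) gives $(\mathbb EA^2)^{1/2}\le2\sqrt h$, and so $\gamma\le2G\sqrt h$.

Differentiate the performance difference identity $J(\theta')-J(\theta)=\sum_{s,a}d_{\theta'}(s)\pi_{\theta'}(a|s)A(s,a)$ twice at $\theta'=\theta$. Since $\sum_a\pi A=0$, we get
$$J''=\mathbb E[A\,\pi''/\pi]+2d'(g).$$
The identity $d'(I-P)=dP'$ gives $d'(g)=dP'\varphi=\mathbb E[\psi(s,a)(\varphi(s')-P\varphi(s))]$. By Cauchy–Schwarz and (8),
$$|J''|\le2(G^2+B)\sqrt h+2G\sqrt{2\gamma\,\mathrm{sp}(\varphi)}.$$
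It remains to show that $\gamma\,\mathrm{sp}(\varphi)\le CG^2h^2$. We may assume $\gamma>0$.

**Step 2: Perturbing outside the class.** Write $\Sigma_nf=\sum_{t<n}P^tf$. For any $\chi:\mathcal S\to[-1,1]$, consider the policies
$$\tilde\pi_x(a|s)=\pi(a|s)\big(1+x\chi(s)\psi(s,a)/G\big),\qquad|x|<\tfrac12.$$
This family satisfies Assumption 1 with constants 2 and 4, and it meets the radius condition. It satisfies Assumption 2 because of Assumption 3. By telescoping, its $n$-step value is
$$\tilde W_n(s,x)=nJ(\theta)+V(s)-\mathbb E_{s,x}V(s_n)+\frac xG\,\mathbb E_{s,x}\sum_{t<n}(\chi g)(s_t).$$

Take $n=n_j$ and differentiate at $x=0$. By Lemma 1(a), the derivative of the left side has span at most $Ch\sqrt n$ as a function of $s$. By Lemma 4, the same holds for $\mathbb E_{s,x}V(s_n)$. Hence $\mathrm{sp}(\Sigma_n(\chi g))\le C_1Gh\sqrt n$ for an absolute $C_1$.

The $d$-average of $\Sigma_n(\chi g)$ is $n\,d(\chi g)$. Choosing $\chi=\mathrm{sign}(g)\mathbf 1_E$ therefore gives
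$$\big|\Sigma_n(|g|\mathbf 1_E)(s)-n\,d(|g|\mathbf 1_E)\big|\le C_1Gh\sqrt n\qquad\text{for all }s\text{ and }E\subseteq\mathcal S. \tag{9}$$

**Step 3: A hitting argument.** Take the least $n=n_j\ge(4C_1Gh/\gamma)^2$. The right side of (9) is then at most $\gamma n/4$. Since $\gamma\le2G\sqrt h$, we also have $n\le C(Gh/\gamma)^2$.

Split the states at the midpoint of the range of $\varphi$. One of the two parts, $E$, has $d(|g|\mathbf 1_E)\ge\gamma/2$. Suppose it is the lower part, the other case being symmetric. Start the chain at a maximizer $s$ of $\varphi$, and let $\nu$ be the hitting time of $E$. By (9) and the strong Markov property,
$$\frac{\gamma n}4\le\Sigma_n(|g|\mathbf 1_E)(s)\le\Pr(\nu<n)\max_{s'}\Sigma_n(|g|)(s')\le\Pr(\nu<n)\,\frac{5\gamma n}4.$$
So $\Pr(\nu<n)\ge1/5$. Optional stopping now gives
$$\frac{\mathrm{sp}(\varphi)}{10}\le\mathbb E\big[\varphi(s)-\varphi(s_{\nu\wedge n})\big]=\mathbb E\sum_{t<\nu\wedge n}\big(g(s_t)-d(g)\big)\le\frac{9\gamma n}4.$$
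Thus $\gamma\,\mathrm{sp}(\varphi)\le23\gamma^2n\le CG^2h^2$. ∎

## E Proof of Lemmas 2 and 3

### E.1 Proof of Lemma 2

We first choose $\lambda$ by the usual chaining argument. Let $m=0$. For each power of two $\ell\le n$, there are at most $n/\ell$ aligned dyadic intervals of length $\ell$. By Hoeffding's inequality, the probability that some such interval has a sum exceeding $\lambda_0(n\ell)^{1/4}$ in absolute value is at most
$$\sum_\ell2(n/\ell)\exp\big(-\tfrac12\lambda_0^2\sqrt{n/\ell}\big).$$
This is at most $1/12$ for a large absolute $\lambda_0\ge1$. Every interval is a disjoint union of aligned dyadic intervals, with at most two of each length. So with $\lambda=13\lambda_0$, an alarm has probability at most $1/12$ when $m=0$.

The walk overshoots the threshold by at most one step. Hence, for every sign sequence,
$$|S_t-S_u|\le2\lambda(n(t-u))^{1/4}\qquad(u\le t\le\sigma). \tag{10}$$

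(a) By (10), $|S_t^2-S_u^2|\le8\lambda^2\sqrt n\,(n(t-u))^{1/4}$ for $u\le t\le\sigma$. Substitute this into the second formula for $Y^n$.

(b) We may assume $\sigma>u$ and $m\ne0$. Let $z=|m|\sqrt n$ and $D=\mathbb E_m[\sigma-u\mid x_1,\dots,x_u]\le n$. Before $\sigma$, each increment has conditional mean at most $|m|\lambda/\sqrt n$ in absolute value. The quantity in (b) is therefore at most $\lambda zD/n$.

Wald's identity, (10) and Jensen's inequality give $|m|D\le2\lambda(nD)^{1/4}$. Thus $D/n\le\min\{1,(2\lambda/z)^{4/3}\}$, and (b) follows.

(c) We have $e_i(m)=\frac mn\mathbb E_m[S_{i-1}\mathbf 1(\sigma\ge i)]$. This is even because flipping all signs preserves $\sigma$. The score of $x_1,\dots,x_k$ at $m=0$ is $S_k$. With $k=i-1$, Cauchy–Schwarz and $\mathbb E_0S_k^4\le3k^2$ give
$$e_i''(0)=\frac2n\mathbb E_0\big[S_k^2\mathbf 1(\sigma\ge i)\big]\ge\frac2n\Big(k-\sqrt{3k^2/12}\Big)=\frac kn.\qquad∎$$

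### E.2 Proof of Lemma 3

**Rewards and mixing.** Summing Lemma 2(a) over the scales gives
$$|M_t-M_u|\le C\qquad\text{whenever }|t-u|\le2H. \tag{11}$$
So the rewards lie in $[0,1]$ for small $c_0$.

Under any policy, every string is reachable from $\varnothing$. Every state, including $\varnothing$, moves to $\varnothing$ with probability at least $1/N'$. The MDP is therefore ergodic, and coupling the resets gives $t_{\rm mix}\le3N'\le6N$.

**Span.** Let $\mu(m)=\sum_{n\in\mathcal N}\mathbb E_m[Y^n_n]/n$. Lemma 2(a) gives $|\mu|\le C/H$.

Fix $u\le w\le N$. At scale $n$, each complete block inside $(u,w]$ contributes exactly $\mathbb E_m[Y_n^n]$ in conditional expectation, and there are at most two partial blocks. By Lemma 2(b),
$$\big|\mathbb E_m[M_w-M_u\mid x_1,\dots,x_u]-(w-u)\mu\big|\le C\sum_{n\in\mathcal N}\zeta(|m|\sqrt n)\le C. \tag{12}$$
The last bound is uniform in $m$ and $\mathcal N$, because the numbers $\sqrt n$ lie in a geometric progression.

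Let $r_t$ be the reward of the string $x_1\cdots x_t$. Telescoping and (11) give, for every sign sequence and every $w\le N'$,
$$\Big|\sum_{t<w}\big(\tfrac12-r_t\big)-c_0HM_{w\wedge N}\Big|\le Cc_0H. \tag{13}$$
Put $\tilde J=\frac12-c_0H\mu$. Combining (12), (13) and $|\mu|\le C/H$, we obtain
$$\Big|\mathbb E_m\Big[\sum_{t=u}^{w-1}(r_t-\tilde J)\,\Big|\,x_1,\dots,x_u\Big]\Big|\le Cc_0H\qquad(u\le w\le N'). \tag{14}$$

Let $\ell(s)$ be the expected time from $s$ until the next reset, and let $v(s)$ be the expected sum of $r-\tilde J$ over that period. Then $\ell(s)\le\ell(\varnothing)$. The reset time is independent of the signs, so (14) gives $|v|\le Cc_0H$.

First-step analysis shows that the equation in (1) is solved by
$$J=\tilde J+\frac{v(\varnothing)}{\ell(\varnothing)},\qquad V(s)=v(s)-\frac{\ell(s)}{\ell(\varnothing)}v(\varnothing).$$
Hence $\mathrm{sp}(V)\le H$ for small $c_0$.

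If $|\mathcal N|=1$, Lemma 2(a) gives $|M_t|\le C$ on every path. By (13), the same argument then applies to every stationary policy with $\tilde J=\frac12$. Since $\ell(\varnothing)\ge N'/e$, it also gives $|J-\frac12|\le CH/N$.

**Curvature.** The stationary probability $q_t$ that the string has length $t$ is proportional to $(1-1/N')^t$. It does not depend on $\theta$ and is at least $1/(eN')$. We have $J=\sum_tq_t\mathbb E_mr_t$, so Lemma 2(c) shows that $J$ is even and $J(0)=\frac12$.

Each increment of $M$ appears in exactly $H$ rewards. All the $e_i''(0)$ are nonnegative, and over a block of length $n$ they sum to at least $n/4$. Finally, $dm/d\theta=\frac14$ at $\theta=0$. Therefore
$$-J''(0)\ge\frac{c_0H}{16eN'}\sum_{n\in\mathcal N}\frac Nn\cdot\frac n4\ge\frac{c_0}{128e}H|\mathcal N|.\qquad∎$$

## F Proof of Theorem 4

For (a) and (b), take $H=\lfloor h/6\rfloor\ge h/12$ and $N\le\tau/6$. By Lemma 3, the span and mixing requirements hold. Theorem 2, applied with span bound $H$, gives $|J'''|\le CH\sqrt N$. So there is an absolute $c_2>0$ such that
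$$J'(0)=0,\qquad J''(\theta)\le-\tfrac12c_1H|\mathcal N|\quad\text{for }|\theta|\le\theta_*:=c_2/\sqrt N. \tag{15}$$

**(a)** Let $c_3=\min\{1,c_1c_2^2/8\}$ and $\Delta\le c_3$. Let $K\ge0$ be the largest integer with $4^KH\le\tau/6$ and $4^K\Delta\le c_3$. Take $\mathcal N=\{H,4H,\dots,4^KH\}$.

By (15), $J(\theta_*)-J(0)\le-\frac14c_1H(K+1)\theta_*^2$. Hence $(L,\Delta)$-smoothness forces
$$L\ge\tfrac12c_1H(K+1)-\frac{2\Delta\,4^KH}{c_2^2}\ge\tfrac14c_1H(K+1).$$
Maximality of $K$ gives $4^{K+1}\ge c_3\min\{\tau/h,1/\Delta\}$, and the claim follows.

**(b)** For $\mathcal N=\{H\}$, (15) gives $|J''(0)|\ge ch$ and $|J'(\theta_*)|\ge c\sqrt h$.

Next take $\mathcal N=\{N\}$, where $N$ is the largest $4^kH\le\tau/6$. A second difference at 0, together with Lemma 3, gives
$$c_1H\le\frac{CH}{Nt^2}+t\sup|J'''|\qquad\text{for all }t>0.$$
Choosing $t$ to be a large constant multiple of $N^{-1/2}$ yields $\sup|J'''|\ge cH\sqrt N\ge ch\sqrt\tau$.

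**(c)** Take $H=2$, use all the scales $4^kH$, allow strings of every finite length, and remove the resets. The series defining $M_t$ converges by Lemma 2(a), and (11)–(14) hold unchanged.

By (14), $|W_n-n\tilde J|\le Cc_0H$ for all $n$ and all states. A pointwise subsequential limit of the Cesàro averages of $W_n-n\tilde J$ then solves (1). So $J=\frac12-2c_0\mu(m)$, and the span is at most 2 for small $c_0$.

Let $y_n(m)=\mathbb E_m[Y_n^n]$. By Lemma 2, $y_n$ is even, $y_n(0)=0$, $|y_n|\le C$ and $y_n''(0)\ge n/4$. Applying (16) below to the scores $x_i/(1+mx_i)$ gives $|y_n'''|\le Cn^{3/2}$ for $|m|\le\frac12$. Summing over the scales, for $0<|m|\le\frac12$,
$$\mu(m)\ge\sum_{n\le m^{-2}}\Big(\frac{m^2}8-C|m|^3\sqrt n\Big)-\sum_{n>m^{-2}}\frac Cn\ge c\,m^2\log\frac1{|m|}-Cm^2.$$
Since $m\sim\theta/4$, this is the claimed lower bound on $J(0)-J(\theta)$. The upper bound follows from $J'(0)=0$ and Theorem 1(a) with $\Delta=\theta^2$. ∎

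## G Auxiliary Lemmas

**Lemma 4.** *Assume (3) and let $n\ge h$. Let $F(\theta)=\mathbb E_{s,\theta}f$, where $f$ is a fixed function of the first $n$ transitions and $|f|\le1$. Then*
$$\|\nabla F\|\le\sqrt n,\qquad\|\nabla^2F\|\le3n,\qquad\|\nabla^2F(\theta)-\nabla^2F(\theta')\|\le6n^{3/2}\|\theta-\theta'\|+2\sqrt{hn}.$$
*If also $\|\nabla^3\pi_\theta\|\le5h\pi_\theta$, then $\|\nabla^3F\|\le Cn^{3/2}$.*

*Proof.* Let $\xi^1,\dots,\xi^k$ be martingale difference sequences of length $n$ in a common filtration, with $|\xi_t^i|\le K_i$. Orthogonality in the last index and induction on $k$ give
$$\mathbb E\Big(\sum_{t_1<\dots<t_k}\xi^1_{t_1}\cdots\xi^k_{t_k}\Big)^2\le\binom nk\prod_iK_i^2. \tag{16}$$

Let $p_\theta$ be the trajectory law. Since $p_{\theta'}\le e^{n\|\theta'-\theta\|}p_\theta$, we may differentiate under the sum. For unit vectors $v,w$, define $X_t^v=\partial_v\pi/\pi$ and $X_t^{vw}=\partial_v\partial_w\pi/\pi$, evaluated at $(s_t,a_t)$. These are martingale differences, bounded by $1$ and $\sqrt h$ respectively. We have
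$$\partial_vp=p\sum_tX_t^v,\qquad\partial_v^2p=p\sum_tX_t^{vv}+p\sum_{t\ne u}X_t^vX_u^v.$$
By (16), these three terms have $\ell_1$ norms at most $\sqrt n$, $\sqrt{hn}$ and $\sqrt2\,n$. This proves the first two bounds.

Between two parameters, the term $p\sum_tX_t^{vv}$ changes by at most $2\sqrt{hn}$ in $\ell_1$. The other term of $\partial_v^2p$ has derivative in direction $w$ equal to
$$p\sum_{t,u,l\text{ distinct}}X_t^vX_u^vX_l^w+2p\sum_{t\ne u}X_t^{vw}X_u^v.$$
By (16), its $\ell_1$ norm is at most $\sqrt6\,n^{3/2}+2\sqrt{2h}\,n\le6n^{3/2}$. This proves the third bound.

Finally, $\partial_v^3p$ consists of terms of these two types together with $p\sum_t(\partial_v^3\pi/\pi)(s_t,a_t)$. The latter has $\ell_1$ norm at most $5h\sqrt n\le5n^{3/2}$. ∎

**Lemma 5 (Landau-type interpolation).** *Let $\Theta$ have radius at least $2t$, and let $f\in C^2(\Theta)$ satisfy $|f|\le K$. Suppose that $\|\nabla^2f(x)-\nabla^2f(y)\|\le\omega$ whenever $\|x-y\|\le2t$. Then*
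$$\sup\|\nabla^2f\|\le4K/t^2+\omega,\qquad\sup\|\nabla f\|\le K/t+2t\sup\|\nabla^2f\|.$$

*Proof.* Given $x$, choose $y$ with $\|y-x\|\le t$ whose closed ball of radius $t$ lies in $\Theta$. Fix a unit vector $v$. The central first and second difference quotients at $y$ with step $tv$ are bounded by $K/t$ and $4K/t^2$. By the mean value theorem, they equal $\partial_vf$ and $\partial_v^2f$ at points within distance $2t$ of $x$. Comparing those points with $x$ gives both bounds. ∎
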